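\documentclass[fleqn,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\F}{\mathcal{F}}
\newcommand{\pow}[1]{2^{#1}}
\DeclareMathOperator{\dom}{dom}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Playing Muller Games at the Pace of the Simpler Player}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how often a vertex has to be repeated before a referee can stop a
Muller game without changing its winner. The referee knows the winning
condition and sees the visited vertices with their owners and colors, but is
not shown the arena. For a condition over $k$ colors, let $m$ be the
\emph{smaller} of the two players' memory requirements. We construct a sound
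referee under which no vertex of an arena of size $n$ is visited more than
$O(m\,k^{10}\log^3 n)$ times. The bound obtained from reductions to parity
games is at least the \emph{larger} of the two requirements. For Rabin and
Streett games with $p$ pairs, this replaces $p!$ by a polynomial in $p$ and
$\log n$. We also give a family of conditions, with $k$ and $\log n$
logarithmic in $m$, for which every sound referee needs $2m$ visits.
\end{abstract}

\section{Introduction}

The winner of a Muller game depends on the colors that occur infinitely often,
so no finite part of a play decides it. McNaughton~\cite{M00} observed that the
game can nevertheless be played in finite time. A referee watches the token,
interrupts at some point, and names a winner. The referee is sound if the
player who can win the infinite game can also win the interrupted one. Fearnley
and Zimmermann~\cite{FZ} proved that a referee who waits until some set of
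vertices has been traversed three times in a row is sound. This ends every play
within $3^n$ moves in an arena with $n$ vertices.

In verification and synthesis, the arena is typically huge, while the winning
condition refers to few colors. The natural measure of duration is then the one
used in chess, namely the number of times a position may be repeated. In a
parity game, the first repetition decides, as both players have positional
winning strategies. For a general Muller condition, the referee can wait for
the first repetition in the product of the arena with a deterministic parity
automaton. The smallest such automaton has one state for every leaf of the
Zielonka tree~\cite{CCF21}. It implements winning strategies for both players,
so its size is at least $\max\{m_0,m_1\}$, where $m_i$ is the memory that
Player~$i$ needs in the worst case~\cite{DJW97}.

It is tempting to believe that a play must last this long. Suppose that
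Player~$0$ has to see all $k$ colors infinitely often, and that she owns a
central vertex with $k$ cycles attached to it, one for each color. She needs
$k$ memory states. She also needs $k$ repetitions, since before that the referee
cannot tell whether the last cycle exists. By analogy, one expects a Streett
game with $p$ pairs, which requires $p!$ memory states, to require about $p!$
repetitions.

\paragraph{Our contribution.}
We show that, up to a polynomial in $k$ and $\log n$, the \emph{minimum} of
$m_0$ and $m_1$ suffices. For every Muller condition over $k$ colors there is a
sound referee under which every vertex of an arena of size $n\ge 2$ is visited
\[
O\bigl(\min\{m_0,m_1\}\cdot k^{10}\log^3 n\bigr)
\]
times (Theorem~\ref{thm_main}). The referee sees who owns the visited vertices,
but knows neither the edges nor the size of the arena. In particular, Rabin and
Streett games can be stopped after $n\cdot\mathrm{poly}(p,\log n)$ moves.

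The proof has two parts. First, the winner can quickly \emph{exhibit} a winning
closed walk among the edges that have been traversed. The number of repetitions
she needs is bounded in terms of her \emph{opponent's} memory requirement. The
reason is that this requirement limits the number of ways in which the
traversed graph can fail to contain such a walk, and she can rule them out by
online learning. Second, both players may be able to exhibit such walks, so the
referee has to find out whose evidence counts. A winning walk forces the
opponent to reveal that he has a choice somewhere. Once both players have
revealed choices, the referee uses these to question them. Thus the general
referee asks the players to signal with their moves, and the first player to
break a rule loses. No signalling is needed for Rabin and Streett games
(Corollary~\ref{cor_streett}).

Two further results delimit the main theorem. For a family of conditions, every
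sound referee needs $2\min\{m_0,m_1\}$ visits (Theorem~\ref{thm_lower}), so the
dependence on the minimum is optimal in the worst case, up to a polynomial in
$k$ and $\log n$. Also, a simple rule needs at most $2^k+1$ visits for every
condition and every arena (Theorem~\ref{thm_stable}). Hence the worst case over
$k$ colors is $2^{\Theta(k)}$, whereas the worst-case memory requirement is
$2^{\Theta(k\log k)}$.

\paragraph{Related work.}
Stopping at the first cycle goes back to Ehrenfeucht and Mycielski~\cite{EM79}
and is studied systematically in~\cite{AR17}. The scores of~\cite{M00,FZ} have
been used to reduce Muller games to safety games~\cite{NRZ12}, and have been
adapted to pushdown games~\cite{FrZ12}. Separating automata~\cite{CDF19} can be
seen as referees for parity games, but there the aim is to minimize the
referee's memory rather than the length of the play.

Our strategies are built from the decomposition of winning regions due to
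McNaughton~\cite{M93} and Zielonka~\cite{Z98}. The rule with $2^k+1$ visits
combines latest appearance records~\cite{GH82} with the idea, taken
from~\cite{FZ}, of descending through this decomposition according to the
recent past. The learning argument uses multiplicative weights~\cite{LW94} with
delayed feedback (cf.~\cite{QK15}). It also borrows geometric scales from region
growing~\cite{LR99} and the doubling of weights from~\cite{C95}.\medskip

Section~\ref{sec_def} fixes the notation. Section~\ref{sec_ref} defines
referees and proves the lower bound. In Section~\ref{sec_plans}, we decompose
winning regions and derive the rule with $2^k+1$ visits. The two parts of the
main proof are given in Sections~\ref{sec_wit} and~\ref{sec_main}, and
Section~\ref{sec_conc} lists some open questions.

\section{Definitions}
\label{sec_def}

Fix a set $C$ of $k\ge1$ colors and a Muller condition, i.e., a partition
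$(\F_0,\F_1)$ of $\pow{C}$. An arena $G=(V,V_0,V_1,E,c)$ is a finite directed
graph without dead ends, whose vertices are divided between two players and are
colored by $c\colon V\to\pow{C}$. If $U$ is a set or a sequence of vertices,
then $c(U)$ is the union of their color sets. The owner of the current vertex
chooses the next edge, and Player~$i$ wins an infinite play if the set of colors
seen infinitely often is in $\F_i$. Strategies, attractors, and traps are defined
as usual (see~\cite{Z98}). The winning regions $W_0$ and $W_1$ partition $V$. The
set $W_i$ is a trap for Player~$1-i$, and Player~$i$ wins from all its vertices
without leaving it.

A \emph{circuit} in a graph is a closed walk with at least one edge. It may
repeat vertices. A circuit $Z$ is an \emph{$i$-circuit} if $c(Z)\in\F_i$. A
\emph{component} is a strongly connected component that contains an edge. A
\emph{fork} of Player~$i$ in a graph is a vertex of $V_i$ with at least two
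successors in that graph. The \emph{trace} of a finite play $w=w_0w_1\cdots$ is
the graph formed by the vertices and edges that $w$ uses. A \emph{loop} of $w$
is an infix $w_s\cdots w_t$ with $s<t$ and $w_s=w_t$. Every loop is a circuit of
the trace, but the trace can have other circuits as well.

The \emph{Zielonka tree} has a root labeled by $C$. A node with label
$X\in\F_i$ is an $i$-node, and it has one child for each maximal subset of $X$
that belongs to $\F_{1-i}$. We fix linear orders on $C$ and on $\pow{C}$, which
also orders the children. The tree has at most $k!$ leaves: for every branch
there is a permutation of $C$ that has all its labels as final segments, and no
permutation serves two branches, since siblings are incomparable.

Give every leaf the value $1$, every inner $i$-node the sum of the values of its
children, and every other node their maximum. Let $m_i$ be the value of the
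root. A strategy with memory $M$ updates a state from $M$ along every edge, and
chooses moves based on this state and the current vertex.

\begin{theorem}[\cite{DJW97}]\label{thm_djw}
From every vertex of $W_i$, Player~$i$ has a winning strategy with at most $m_i$
memory states.
\end{theorem}

It is also shown in~\cite{DJW97} that this bound is optimal. Vertices carry at
most one color there, but a vertex with several colors can be replaced by a
path. Let $d$ be the number of distinct labels in the Zielonka tree, i.e., the
size of the Zielonka DAG~\cite{HD05}. Throughout the paper,
\[
m=\min\{m_0,m_1,d\}\enspace.
\]
Including $d$ only strengthens our upper bounds.

The Streett condition with $p$ pairs has the colors
$r_1,g_1,\dots,r_p,g_p$. A set is in $\F_0$ if it contains $g_j$ whenever it
contains $r_j$. The condition of Player~$1$ is then a Rabin condition, and we
have $m_0=p!$ and $m_1=1$. More generally, $m_1=1$ whenever $\F_0$ is closed
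under union, as every $1$-node then has at most one child.

\section{Referees and Finite-time Muller Games}
\label{sec_ref}

A referee who is shown the arena can name the winner before the first move. So,
like the criteria in~\cite{M00,FZ}, our referees have to base their decision on
the play. We assume that vertices are named by natural numbers. The
\emph{record} of a finite play lists the name, the owner, and the colors of the
vertex at each position.

\begin{definition}[Referee]
A referee maps records to $\{0,1,\text{continue}\}$ such that every infinite
play in every arena has a prefix that is mapped to $0$ or $1$. The finite-time
game ends at the first such prefix and is won by the player named. The referee
is sound if, in every arena and for both $i$, Player~$i$ can win the finite-time
game from every vertex of $W_i$.
\end{definition}

We begin with the lower bound. It makes no assumption on how the referee reaches
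a verdict.

\begin{theorem}\label{thm_lower}
For every $\ell\ge1$, there are a Muller condition with $k=4\ell-2$ and
$m=\min\{m_0,m_1\}=2^{\ell-1}$, and an arena with fewer than $6m$ vertices, such
that every sound referee lets some play continue after a vertex has been visited
$2m$ times.
\end{theorem}

\begin{proof}
The colors form $2\ell-1$ disjoint pairs: $P_{2j-1}=\{b_j^0,b_j^1\}$ for
$1\le j\le\ell$ and $P_{2j}=\{a_j^0,a_j^1\}$ for $1\le j<\ell$. A set is in
$\F_0$ if it contains some pair and the least index of such a pair is odd. A node
of depth $e<2\ell-1$ in the Zielonka tree has two children, obtained by removing
one color of $P_{e+1}$, and the nodes of depth $2\ell-1$ are leaves. All labels
are distinct. Hence $m_0=2^\ell$ and $m=m_1=2^{\ell-1}$.

The game proceeds in rounds. From an uncolored vertex $h$, Player~$0$ moves to an
uncolored vertex $z\in\{0,1\}^\ell$. Player~$1$ answers with a non-empty prefix
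$u=u_1\cdots u_j$ of $z$, by moving to a vertex $\langle u\rangle$ with the colors
$a_1^{u_1},\dots,a_{j-1}^{u_{j-1}},b_j^{u_j}$. The only successor of
$\langle u\rangle$ is $h$. There are fewer than $3\cdot2^\ell$ vertices.

Player~$0$ wins by flipping the $j$-th bit of $z$ after every answer of length
$j$. Indeed, if $j$ is the least length that occurs infinitely often, then
$P_{2j-1}$ is the first pair of which both colors recur. By the definition of
$\F_0$, every $0$-circuit visits two vertices $\langle u0\rangle$ and
$\langle u1\rangle$. We call the words $u0$ and $u1$ siblings.

Let Player~$1$ answer a repeated $z$ as he did before, and a new $z$ by its
longest non-empty prefix whose sibling has not yet been an answer. We claim that
whenever he answers $u$, all words extending $u$ have been chosen by Player~$0$.
Such a word is either the current $z$ or extends the sibling of a longer prefix
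of $z$. That sibling was an earlier answer, so the claim follows by induction.
For the same reason, he can only lack an answer once all $2^\ell$ words have been
chosen. So he can play $2^\ell-1$ rounds in this way.

Now fix a sound referee. Let Player~$0$ use a winning strategy for the finite-time
game, continued arbitrarily after the verdict, and let $w$ be the play consisting
of $2^\ell-1$ rounds. It visits $h$ exactly $2m$ times. Its trace $G'$ is an
arena without $0$-circuits, so Player~$1$ wins the Muller game on $G'$. However,
he has no fork in $G'$, so Player~$0$ can enforce $w$ there. Therefore, the referee
does not name Player~$0$ on a prefix of $w$. By the choice of her strategy, he has
not stopped the play at all.
\end{proof}

Replacing $h$ by a long path shows in the same way that, for these conditions,
$\Omega(mn)$ moves are necessary in arenas of every size $n\ge12m$.

\section{Plans For Muller Games}
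\label{sec_plans}

The strategies in the following sections need the freedom to change their
short-term aims without undoing earlier progress. We therefore present the
decomposition of~\cite{M93,Z98} in terms of edges that a player can afford to
give up.

For $H\subseteq E$, let $\dom(H)$ be the set of sources of the edges in $H$. Fix
a player $i$ with $\F_i\neq\emptyset$. The arena $G_H$ arises from $(V,H)$ by
adding a sink with a self-loop and a color set from $\F_i$, and an edge to this
sink from every vertex outside $\dom(H)$.

\begin{definition}[Plan]
A set $H\subseteq E$ is a plan for Player~$i$ if it contains all edges whose
source is in $\dom(H)\cap V_{1-i}$, and Player~$i$ wins from every vertex of
$G_H$. It is tight if $c(K)\in\F_i$ for every component $K$ of $(V,H)$.
\end{definition}

\begin{lemma}\label{lem_tight}
If $H$ is a plan and $U\subseteq\dom(H)$, then $H$ contains a tight plan with
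domain $U$.
\end{lemma}

\begin{proof}
The edges of $H$ with source in $U$ form a plan. Let $H'\subseteq H$ be an
inclusion-minimal plan with domain $U$, and suppose that it has a component $K$
with $c(K)\in\F_{1-i}$.

No edge of $H'$ leaves $K$ from a vertex $v\in V_i$. Otherwise, we could delete
all other edges at $v$. Player~$i$ would follow her old strategy until $v$ is
reached, leave $K$ for good, and start a winning strategy afresh. It follows that
she wins from every vertex of the subarena of $(V,H')$ induced by $K$.

For $y\in K$, let $A_y$ be the attractor of Player~$1-i$ to $y$ in this subarena.
Suppose that, for every $y$, he wins from all vertices of the subarena
$K\setminus A_y$. Then he can go through the vertices $y$ cyclically, attracting
to $y$ in $A_y$ and playing his winning strategy in $K\setminus A_y$. The play
either visits all of $K$ infinitely often or eventually stays in one
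$K\setminus A_y$. He wins in both cases, which is impossible.

So there is a $y$ for which the winning region $D$ of Player~$i$ in
$K\setminus A_y$ is non-empty. Since $y\notin D$, some edge of $H'$ leads from
$D$ to $K\setminus D$. All such edges belong to Player~$i$, as $D$ is a trap for
her opponent in $K$. After deleting them, we still have a plan with domain $U$.
Player~$i$ follows her old strategy until $D$ is reached, and then her winning
strategy within $D$. If her opponent leaves $D$, he leaves $K$ for good, and she
starts afresh. This contradicts minimality.
\end{proof}

A \emph{context} is a sequence $\chi=(X_1,\dots,X_j)$ with
$C=X_0\supsetneq X_1\supsetneq\dots\supsetneq X_j$. Its length is at most $k$.
For Player~$i$, we fix a tight plan $H_\chi$ for every context, using
Lemma~\ref{lem_tight} inductively. For the empty context, we take a tight plan
contained in $E\cap(W_i\times W_i)$ with domain $W_i$. If $\chi X$ extends $\chi$
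by $X$, we take a tight plan $H_{\chi X}\subseteq H_\chi$ with domain
$\{v\in W_i\mid c(v)\subseteq X\}$.

Thus, at a vertex $v\in W_i$ with $c(v)\subseteq X_j$, Player~$i$ can ensure that
the next move is in $H_\chi$, whoever owns $v$. This move is then also in the plan
of every prefix of $\chi$.

As a first application, we obtain a bound that does not depend on the arena.
Maintain a list of all colors, and at every position of the play move the colors
of the current vertex to the front, preserving the order of the others. Call a
loop $w_s\cdots w_t$ \emph{stable} if its color set is an initial segment of the
list at position $s$.

\begin{theorem}\label{thm_stable}
The referee who stops at the first stable loop, and names Player~$i$ if it is an
$i$-circuit, is sound. He stops at the latest when a vertex is visited for the
$(2^k+1)$-th time.
\end{theorem}

\begin{proof}
We show that any $2^j$ consecutive loops at the same vertex, with at most $j$
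colors in total, contain a stable loop. For $j=0$, this holds as the empty set is
an initial segment. For $j>0$, split the loops into two halves. If one half has
fewer than $j$ colors, apply induction. Otherwise, both halves have the same
colors, so the second half is a stable loop.

For soundness, let Player~$i$ proceed as follows at a vertex $v\in W_i$. She starts
with the empty context $\chi$. As long as $v$ lies in a component of $H_\chi$ whose
color set $Y$ differs from $c(v)$, she appends $Y\setminus\{x\}$ to $\chi$, where
$x$ is the last color of $Y$ in the list. Note that $x\notin c(v)$. Finally, she
ensures a move in $H_\chi$.

Consider a stable loop with color set $S$. Along this loop, $S$ remains an initial
segment and the rest of the list does not change. Suppose that the procedure
reaches the same context $\chi$ at all positions of the loop, as is the case for
the empty context. Then the loop lies in one component of $H_\chi$, whose color
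set $Y\in\F_i$ contains $S$. If $Y\neq S$, then the same set is appended at all
these positions. This cannot go on forever, so $S\in\F_i$. Hence every stable loop
is an $i$-circuit, and it does not matter which one the referee picks if several
end at once.
\end{proof}

\section{Exhibiting a Winning Circuit}
\label{sec_wit}

\begin{definition}[Witnesses]
Player~$i$ has $(r,n)$-witnesses if, in every arena and from every vertex of
$W_i$, she has a strategy with the following property: every finite play that is
consistent with it, contains at most $n$ distinct vertices, and has no $i$-circuit
in its trace, visits each vertex at most $r$ times.
\end{definition}

The aim of this section is the following lemma.

\begin{lemma}\label{lem_wit}
For $n\ge2$, both players have $(r,n)$-witnesses for some $r=O(m\,k^8\log^3n)$.
\end{lemma}

All constants hidden in the $O$-notation are absolute. By symmetry, we only
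consider Player~$0$. She has $(m_0,n)$-witnesses by Theorem~\ref{thm_djw}: among
$m_0+1$ visits to a vertex, two have the same memory state. Her opponent could
repeat the loop between them forever, so it is a $0$-circuit. The work lies in
obtaining a bound in terms of $m_1$ or $d$.

We first describe what Player~$0$ tries to learn. A \emph{selector} is a function
$f$ that assigns a color $f(Y)\in Y$ to every non-empty $Y\in\F_0$. In a graph
without $0$-circuits, every circuit whose colors lie within $Y$ misses some color
of $Y$. The missing colors can be described by a small set of selectors.

\begin{lemma}\label{lem_sel}
There is a set $\Phi$ of at most $\min\{(k!)^{m_1},d^d\}$ selectors with the
following property. In every colored graph without $0$-circuits, the vertices $v$
can be assigned selectors $f_v\in\Phi$ such that, for every circuit $Z$ and every
non-empty $Y\in\F_0$ with $c(Z)\subseteq Y$,
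\begin{enumerate}
\item\label{sel1} the color $f_v(Y)$ is the same for all $v$ on $Z$, and
\item\label{sel2} this color is not in $c(Z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{pruning} of the Zielonka tree is obtained, from the root downwards, by
keeping all children of each $1$-node and one child of each inner $0$-node, where
the choice depends only on the label. There are at most $d^d$ prunings. Moreover,
a pruning is determined by its at most $m_1$ leaves, so there are at most
$(k!)^{m_1}$ of them.

Every pruning defines a selector $f$. Given $Y$, descend from the root, always to
the first kept child whose label contains $Y$, for as long as possible. The descent
cannot end in a $1$-node, because $Y\in\F_0$. If its last node has a kept child
with label $X$, put $f(Y)=\min(Y\setminus X)$. Otherwise, put $f(Y)=\min Y$. Let
$\Phi$ consist of these selectors.

Take a graph without $0$-circuits. For a vertex $v$ and a set $Y'$, let $X(v,Y')$
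be the union of all color sets $c(Z')\subseteq Y'$ of circuits $Z'$ through $v$. If
there is such a circuit, then $X(v,Y')$ is itself the color set of a circuit, and
hence belongs to $\F_1$. In that case, it is contained in a child of every $0$-node
labeled by $Y'$. Let $f_v$ be given by the pruning that keeps, at an inner $0$-node
labeled by $Y'$, the first child containing $X(v,Y')$.

Let $c(Z)\subseteq Y\subseteq Y'$. Then $X(v,Y')$ is the same for all $v$ on $Z$,
since any circuit that meets $Z$ can be joined with $Z$. Hence the descent for $Y$
is the same for all these vertices, and so is the child kept at its last node. This
child exists and its label contains $c(Z)$. Both claims follow.
\end{proof}

\subsection{The Strategy}

Player~$0$ maintains a probability distribution on $\Phi$ for every vertex. When
the token enters a component of her plan with color set $Y$, she picks a color $x$
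that is likely to be $f_v(Y)$, and passes to the plan for $Y\setminus\{x\}$. If a
circuit through $x$ is closed, then she learns that $f_v(Y)\neq x$.

The difficulty is that this circuit may consist mostly of other vertices, for
which $x$ was unlikely anyway. She cannot simply change $x$ at every vertex,
because each change allows her opponent to revisit vertices. She will therefore
change $x$ only when its average probability has dropped noticeably from one
stretch of the play to the next. If a circuit then joins the two stretches, she
learns from Lemma~\ref{lem_sel}.\ref{sel1} that their distributions should have
agreed. Finally, we let frequently visited vertices weigh more in these averages.
This turns a bound on the average number of visits into a bound for every vertex.

Fix $n\ge2$, let $N=|\Phi|$, and put
\[
\epsilon=\frac1{4k},\quad
\gamma=\frac1{6k^2\ln(6n)},\quad
\eta=\frac{\gamma}{36k},\quad
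\kappa=2+\frac{1152\,k^2\ln N}{\gamma^2},\quad
R=\lceil4\kappa\rceil\enspace.
\]

\paragraph{Copies.}
The \emph{copy} at position $t$ of the play is $a_t=(w_t,\lfloor e/R\rfloor)$, where
$e$ is the number of earlier visits to $w_t$. A copy $a=(v,\ell)$ has weight
$\omega(a)=2^\ell$. It also has its own distribution $p_a$ on $\Phi$, which is
initially uniform. We write $p_a(Y,x)$ for the current probability of
$\{f\mid f(Y)=x\}$.

\paragraph{Episodes and periods.}
The strategy groups positions into nested intervals. An \emph{episode} of depth $j$
is associated with a component $K$ of a plan $H_\chi$ with $|\chi|=j$, and with the
set $Y=c(K)\ne\emptyset$. It is divided into \emph{periods}, each of which has a
target color $x\in Y$ and may contain episodes of depth $j+1$. At most one episode
and one period of each depth are open at a time. Closing either of them also closes
everything nested in it.

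A period issues at most one \emph{ticket} to each copy. A ticket for $a$ has the
value $p_a(Y,x)$, taken at the time of issue, and occupies a half-open interval of
length $\omega(a)$. These intervals are placed one after the other on the real
line, starting at $0$. Let $q$ be the step function that equals the value of each
ticket on its interval. For $b\ge0$, define the \emph{block}
\[
I_b=[(1+\epsilon)^{b-1},(1+\epsilon)^b)\enspace.
\]
A block is \emph{complete} once it is covered by tickets, and $\mu_b$ then denotes
the mean of $q$ on it. The period \emph{fades} if $\mu_b<\mu_{b-1}-\gamma$ for some
complete block with $b\ge1$. Note that $I_0$ lies within the first ticket, and that
the first ticket alone cannot cause fading.

\paragraph{Moves.}
At position $t$, Player~$0$ runs the following procedure, beginning with the empty
context $\chi$.
\begin{enumerate}
\item\label{step1} If $w_t$ lies in no component of $H_\chi$, or in a component
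without colors, close the episode of depth $|\chi|$, if any, and stop. Otherwise,
let $K$ be the component. Unless an episode of depth $|\chi|$ is already open for
$K$, close the episode of this depth, if any, and open one for $K$.
\item If this episode has an open period without a ticket for $a_t$, issue one. If
the period fades as a result, close it. If no period of the episode is open now,
open one whose target $x$ maximizes $p_{a_t}(Y,x)$, and issue its first ticket to
$a_t$. Position $t$ \emph{belongs} to this episode and to its open period.
\item Let $x$ be the target of this period. If $x\in c(w_t)$, the period is
\emph{hit}: close it and stop. Otherwise, append $Y\setminus\{x\}$ to $\chi$ and go
to Step~\ref{step1}.
\end{enumerate}
When the procedure stops, we have $w_t\in\dom(H_\chi)$, and she ensures a move in
$H_\chi$. A position belongs to at most $k$ episodes, since $Y\neq\emptyset$ implies
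$|\chi|<k$.

For a period $\pi$, let $L(\pi)$ be the total weight of the distinct copies at the
positions belonging to $\pi$. Their tickets fill $[0,L(\pi))$. A faded period has
one more ticket, which was issued at the first position of the next period.

\paragraph{Claims.}
To every period $\pi$ that fades or is hit, we assign a block $J$ and a function
$\alpha$, which is zero except where stated otherwise.
\begin{itemize}
\item If $\pi$ fades, take the least $b$ with $\mu_b<\mu_{b-1}-\gamma$. Let
$J=I_{b-1}$, let $\alpha=1$ on $J$, and let $\alpha=-1/(1+\epsilon)$ on $I_b$. Then
$\int\alpha=0$.
\item If $\pi$ is hit, let $J$ be its last complete block, and let $\alpha=1$ on $J$.
\end{itemize}
Let $\lambda(\pi)$ be the left endpoint of $J$, and let
$\sigma(\pi)=\epsilon\lambda(\pi)$ be its length. In both cases, we have
\begin{equation}\label{eq_geom}
\lambda(\pi)<L(\pi)<(1+\epsilon)^2\lambda(\pi)
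\qquad\text{and}\qquad\int|\alpha|\le2\sigma(\pi)\enspace.
\end{equation}
For a faded period, the first inequality holds because $I_{b-1}$ and $I_b$ have
different means, so they are not both inside the last ticket. The second holds
because $I_b$ was incomplete before that ticket was issued.

\paragraph{Updates.}
Let $s(\pi)$ be the position at which the ticket containing $\lambda(\pi)$ was
issued. The period $\pi$ is \emph{settled} at the first position $t$, if any, that
belongs to a later period of the same episode and satisfies $w_t=w_s$ for some
position $s\le s(\pi)$ of this episode.

After running the procedure at position $t$, Player~$0$ processes all tickets of the
periods that are settled at $t$, one at a time. For a ticket $\tau$ with copy $a$
and interval $I$, put $\omega_\tau=\omega(a)$ and
$\alpha_\tau=\frac1{\omega_\tau}\int_I\alpha\in[-1,1]$. She multiplies $p_a(f)$ by
$e^{-\eta\alpha_\tau}$ for all $f$ with $f(Y)=x$, where $Y$ and $x$ are those of the
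ticket's period, and then normalizes $p_a$. This completes the strategy.

\subsection{The Analysis}

Fix a finite play that is consistent with the strategy, contains at most $n$ distinct
vertices, and has no $0$-circuit in its trace. Let $A$ be the total weight of the
distinct copies in the play, and let
\[
T=\sum_t\omega(a_t)\qquad\text{and}\qquad
S=\sum_{\pi\text{ settled}}\sigma(\pi)\enspace.
\]
We first show that repeated visits are paid for by settled periods.

\begin{lemma}\label{lem_split}
If $s<t$ and $w_s=w_t$, then $s$ and $t$ belong to different periods of some common
episode.
\end{lemma}

\begin{proof}
Suppose that, at every depth less than $j$, the positions $s,\dots,t$ belong to a
common period and none of them hits it. This is vacuous for $j=0$. Then the procedure
reaches the same context $\chi$ of length $j$ at all these positions. So
$w_s\cdots w_t$ is a circuit in $H_\chi$ and lies in one component $K$. We have
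$c(K)\in\F_0$ by tightness. Therefore $c(K)\neq\emptyset$, as the loop would otherwise
be a $0$-circuit. Hence $s,\dots,t$ belong to one episode of depth $j$.

If $s$ and $t$ belong to the same period of this episode, then it is not hit before
$t$. Since $w_t=w_s$, it is not hit at $t$ either. So our assumption holds for $j+1$.
As contexts have length at most $k$, this cannot happen at every depth.
\end{proof}

\begin{lemma}\label{lem_T}
We have $T\le2A+16kS$.
\end{lemma}

\begin{proof}
The first occurrences of the copies contribute $A$ to $T$. For any other position $t$,
let $s$ be the previous occurrence of $a_t$. Choose an episode as in
Lemma~\ref{lem_split}, and charge $\omega(a_t)$ to the ticket of $a_t$ in the period
$\pi$ of this episode to which $s$ belongs. This period has faded or been hit, because
the episode continues after it. No ticket is charged twice, because $s$ is the last
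occurrence of the copy in $\pi$.

If $\pi$ is settled, then it is charged at most
$L(\pi)\le2\lambda(\pi)=8k\sigma(\pi)$ by~\eqref{eq_geom}. Now suppose that $\pi$ is not
settled. A charged ticket cannot have been issued at or before $s(\pi)$, as the return
of its vertex would have settled $\pi$. So all charged tickets lie between
$\lambda(\pi)$ and $L(\pi)$, and by~\eqref{eq_geom} their total weight is at most
$2\epsilon L(\pi)$. Every position belongs to at most $k$ periods, so
$\sum_\pi L(\pi)\le kT$. Altogether, $T\le A+8kS+2\epsilon kT=A+8kS+T/2$.
\end{proof}

Next, we show that every settled period improves the distributions, which can only
happen to a limited extent.

\begin{lemma}\label{lem_S}
If $A\le6n$, then $S\le72kA\ln N/\gamma^2$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem_sel} to the trace to obtain selectors $f_v$. All sums below range
over the tickets of settled periods. Let $\tau$ be such a ticket, with copy
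$a=(v,\ell)$, and let $Y$ and $x$ be those of its period. Write $q_\tau$ for its value,
and $q'_\tau$ for $p_a(Y,x)$ immediately before it is processed. Let $z_\tau=1$ if
$f_v(Y)=x$, and $z_\tau=0$ otherwise. By~\eqref{eq_geom},
\begin{equation}\label{eq_mass}
\sum\omega_\tau|\alpha_\tau|\le2S\enspace.
\end{equation}

\emph{The gain.} We claim that
\begin{equation}\label{eq_gain}
\sum\omega_\tau\alpha_\tau(q_\tau-z_\tau)\ge\gamma S\enspace.
\end{equation}
Consider one settled period $\pi$. If it faded, then
$\int\alpha q=\sigma(\pi)(\mu_{b-1}-\mu_b)\ge\gamma\sigma(\pi)$. Suppose that it was hit
and that $J=I_b$. The choice of the target gives $\mu_0\ge1/k$, and the period did not
fade, so $\mu_b\ge1/k-b\gamma$. Moreover, $(1+\epsilon)^b\le A\le6n$ and
$\ln(1+\epsilon)\ge1/(5k)$ imply $b+1\le6k\ln(6n)=1/(k\gamma)$. Hence $\mu_b\ge\gamma$,
and again $\int\alpha q\ge\gamma\sigma(\pi)$.

The loop that settles $\pi$ lies within the episode, so its colors are in $Y$. It
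contains all positions from $s(\pi)$ to the one at which $\pi$ was closed. In
particular, it visits the vertex of every ticket of $\pi$ with $\alpha_\tau\neq0$. By
Lemma~\ref{lem_sel}.\ref{sel1}, these tickets have a common value of $z_\tau$. If $\pi$
faded, then $\int\alpha=0$. If $\pi$ was hit, then the loop has the color $x$, so the
common value is $0$ by Lemma~\ref{lem_sel}.\ref{sel2}. In both cases, the terms
$\omega_\tau\alpha_\tau z_\tau$ of $\pi$ add up to $0$. This proves~\eqref{eq_gain}.

\emph{The potential.} We have $e^{-y}\le1-y+y^2$ for $|y|\le1$. So processing $\tau$
changes $\ln p_a(f_v)$ by
\[
-\eta\alpha_\tau z_\tau-\ln\bigl(1+q'_\tau(e^{-\eta\alpha_\tau}-1)\bigr)
\ge\eta\alpha_\tau(q'_\tau-z_\tau)-\eta^2|\alpha_\tau|\enspace.
\]
The total increase of $\ln p_a(f_v)$ is at most $\ln N$. Summing over all copies with
their weights and using~\eqref{eq_mass}, we obtain
\begin{equation}\label{eq_pot}
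\sum\omega_\tau\alpha_\tau(q'_\tau-z_\tau)\le\frac{A\ln N}{\eta}+2\eta S\enspace.
\end{equation}

\emph{The delay.} Call a ticket of a settled period \emph{pending} from its issue until
it has been processed. We claim that a copy has at most $4k$ pending tickets during the
updates at a position $t$. The episode of such a ticket contains $t$, so it suffices to
prove the bound $4$ for each of at most $k$ episodes.

Suppose that the copy has so far received tickets from the periods $\pi_1,\dots,\pi_u$
of this episode, in this order, at positions $t_1\le\dots\le t_u\le t$. Let $1<j<u$.
Then $t_1\le s(\pi_j)$, the position $t_{j+1}$ belongs to a period after $\pi_j$, and
$w_{t_1}=w_{t_{j+1}}$. So $\pi_j$ is settled at or before $t_{j+1}$. An episode issues at
most two tickets at each position, so $t_{j+1}<t$ if $j\le u-3$. Thus only the first
ticket and the last three can be pending, as claimed.

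Processing a ticket $\tau'$ changes the probability of any event by at most
$e^{\eta|\alpha_{\tau'}|}-1\le2\eta|\alpha_{\tau'}|$. This affects $q'_\tau$, relative to
$q_\tau$, only for the pending tickets $\tau$ of the same copy. These have the same
weight as $\tau'$. Therefore,
\begin{equation}\label{eq_delay}
\sum\omega_\tau|q_\tau-q'_\tau|
\le4k\cdot2\eta\sum\omega_{\tau'}|\alpha_{\tau'}|\le16k\eta S\enspace.
\end{equation}

Combining \eqref{eq_gain}, \eqref{eq_pot}, and~\eqref{eq_delay} gives
$\gamma S\le A\ln N/\eta+18k\eta S$. Since $18k\eta=\gamma/2$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_wit}]
We show $A\le2n$ by induction on the length of the play. This is clear for the first
position. A new copy has weight $1$ or twice the weight of an old one. So the induction
hypothesis gives $A\le6n$, and Lemmas~\ref{lem_T} and~\ref{lem_S} yield $T\le\kappa A$.

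Let $A'$ be the total weight of the copies $(v,\ell)$ for which $(v,\ell+1)$ occurs as
well. Each of them occurs $R$ times, so $T\ge4\kappa A'$. Also, $A\le n+2A'$. Hence
$4A'\le n+2A'$, which gives $A'\le n/2$ and $A\le2n$.

In particular, every copy $(v,\ell)$ in the play satisfies $2^\ell\le2n$. So no vertex is
visited more than
\[
R\,(2+\log_2n)=O\bigl(k^6(1+\ln N)\log^3n\bigr)
\]
times. Since $d\le2^k$, Lemma~\ref{lem_sel} gives $\ln N\le k^2\min\{m_1,d\}$. Together
with the bound $m_0$ from the beginning of the section, this proves the lemma.
\end{proof}

If one player has positional winning strategies, then we already have a sound rule.

\begin{corollary}\label{cor_streett}
Let $\F_0$ be closed under union, e.g., a Streett condition, and let $n\ge2$. For some
$r=O(k^8\log^3n)$, the following rule is sound on arenas with at most $n$ vertices.
Player~$0$ wins as soon as the trace contains a $0$-circuit. Player~$1$ wins as soon as
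a vertex has been visited $r+1$ times while the trace contains none.
\end{corollary}

\begin{proof}
We have $m=m_1=1$. From $W_0$, apply Lemma~\ref{lem_wit}. From $W_1$, let Player~$1$ use a
positional winning strategy. Every circuit in the trace can be repeated forever against
this strategy, so it is a $1$-circuit.
\end{proof}

\section{Bounding the Repetitions in a Muller Game}
\label{sec_main}

We now turn to arbitrary conditions and prove the main result.

\begin{theorem}\label{thm_main}
For every Muller condition over $k$ colors, there is a computable sound referee such
that, in every arena with $n\ge2$ vertices, every play of the finite-time game visits
each vertex $O(m\,k^{10}\log^3n)$ times, where $m=\min\{m_0,m_1,d\}$. In particular, it
has $O(m\,k^{10}\,n\log^3n)$ moves.
\end{theorem}

The referee will impose rules on the players. Breaking a rule is a \emph{foul}, and the
first foul loses. The rules have to be mild enough for the winner to obey, and strict
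enough that the two players cannot both obey them for long.

\begin{lemma}\label{lem_rules}
Suppose that both players have $(r,n)$-witnesses. There are rules, which can be checked
on the record of the play, with the following properties.
\begin{enumerate}
\item\label{rules1} From every vertex of $W_i$, Player~$i$ can keep the token in $W_i$
and avoid committing a foul, for as long as at most $n$ distinct vertices have been
visited.
\item\label{rules2} In a play without fouls, the token leaves each vertex at most
$(k+2)^2(r+3k+2)$ times.
\end{enumerate}
\end{lemma}

Here, every move counts as leaving its source, even along a self-loop. The play
alternates between \emph{stages}, in which the players make each other reveal forks, and
\emph{hearings}, in which the referee uses these forks to ask questions. A hearing ends
at the vertex where it began. Deleting the hearings therefore leaves a play, which we call
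the \emph{net play}. Each hearing is held at one of its positions.

\paragraph{Stages.}
A stage ends as soon as the current vertex lies in a component of the stage's trace that,
viewed as a graph on its own, has a fork of each player. Every stage has a context. It is
empty for the first stage, and is produced by the preceding hearing for the others. The
\emph{context of a move} is the longest prefix $(X_1,\dots,X_j)$ of the stage's context
such that $X_j$ contains all colors seen in the stage, up to and including the source of
the move. It can shrink at most $k$ times in a stage.

A stage is divided into \emph{probes}, each of which has a leader. The first is led by
Player~$0$. A probe \emph{succeeds} as soon as its own trace has a fork of the leader's
opponent, who then leads the next probe. If, before that, the context of the next move is
shorter than that of the preceding move, the probe is \emph{aborted}, and a new one with
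the same leader begins. The end of the stage cuts off the current probe. In a probe led
by Player~$i$, the following rules apply.
\begin{itemize}
\item[(R1)] Player~$i$ commits a foul if the probe has visited a vertex $r+1$ times and
its trace has no $i$-circuit.
\item[(R2)] When the trace of the probe first contains an $i$-circuit, the referee picks a
\emph{tour}. This is an $i$-circuit in this trace that starts at the current vertex and
leaves each vertex at most $k+1$ times. Player~$i$ commits a foul if she deviates from the
tour. Player~$1-i$ commits a foul if the tour is completed.
\end{itemize}
A tour exists. A new $i$-circuit $Z$ contains the last edge, and hence the current vertex.
Choose at most $k$ vertices of $Z$ that together carry all of $c(Z)$. Then go from the
current vertex through these vertices and back, along shortest non-empty paths formed by
edges of $Z$. Note that if Player~$1-i$ deviates from the tour, then the probe succeeds.

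\paragraph{Hearings.}
Let $K$ be the component that ended the stage. For each player, the referee fixes a fork
in $K$ and labels two of its edges in $K$ by $0$ and $1$. To obtain a bit from a player, he
prescribes a shortest path in $K$ to her fork, where she has to take one of the two edges.
All his choices are made in a fixed way that is known to the players.

The hearing starts with the empty context. Given the current context
$\chi=(X_1,\dots,X_j)$, each Player~$i$ uses $k+1$ bits to give an \emph{answer for $\chi$}.
This is either $\bot$ or a set $S_i\in\F_i$ with $S_i\subseteq X_j$. If both answers are
sets, then $X_{j+1}=S_0\cap S_1$ is appended to $\chi$ and the questioning continues. Since
$S_0\neq S_1$, we have $X_{j+1}\subsetneq X_j$. Otherwise, $\chi$ becomes the context of the
next stage, and the token returns along a shortest path in $K$ to the vertex where the
hearing began.

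A \emph{$\chi$-loop} is a loop of the net play in which the context of every move has $\chi$
as a prefix. The remaining two rules are as follows.
\begin{itemize}
\item[(R3)] A player commits a foul by leaving the prescribed edges in a hearing, or by
giving an answer that does not have the required form.
\item[(R4)] For every context $\chi$ and every $\chi$-loop, the answers of Player~$i$ for
$\chi$ in the hearings held on this loop must all be the same set, and this set must contain
the colors of the loop. Otherwise, Player~$i$ commits a foul.
\end{itemize}
Rule (R4) requires nothing if there are no such answers.

\begin{proof}[Proof of Lemma~\ref{lem_rules}.\ref{rules1}]
Player~$i$ uses her plans $H_\chi$ from Section~\ref{sec_plans}. In the stages, she ensures
that every move with context $\chi$ is in $H_\chi$. This is possible because its source is
in $\dom(H_\chi)$, by the definition of the context of a move. Hearings only use edges that
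were traversed before, so the token stays in $W_i$.

All moves of a probe have the same context $\chi$, so the probe is a play in the arena
$G_{H_\chi}$, where she wins from every vertex. If she leads the probe, she uses a witness
strategy for this arena until an $i$-circuit appears, and then follows the tour. If her
opponent leads, she moves arbitrarily in $H_\chi$ until a tour is picked. This tour is a
$(1-i)$-circuit in $H_\chi$. It passes through one of her forks in $H_\chi$, since her
opponent could otherwise repeat it forever and win in $G_{H_\chi}$. She deviates there. Thus
she obeys (R1) and (R2).

In a hearing held at $v$, she answers for $\chi$ with the color set of the component of
$H_\chi$ that contains $v$, and with $\bot$ if there is none. This answer has the required
form, because $H_\chi$ is tight and its domain only has colors in $X_j$. She follows the
prescribed paths, so she obeys (R3). Finally, all moves of a $\chi$-loop are in $H_\chi$. So
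the loop lies in one component of $H_\chi$, and she obeys (R4).
\end{proof}

For the second property, we bound separately the departures from a vertex within one stage
and the number of stages in which they occur.

\begin{lemma}\label{lem_one}
In a play without fouls, a vertex is left at most $(k+3)(r+k+1)$ times in each stage, and at
most $2(k+1)^2+1$ times in each hearing. In a hearing, only vertices that were left in the
preceding stage are visited.
\end{lemma}

\begin{proof}
By (R1) and (R2), a probe leaves a vertex at most $r$ times before the tour and at most $k+1$
times afterwards. Consider the loop between the first and the last position of a stage at
which the vertex $v$ is left. It contains at most one complete successful probe. Otherwise,
it would contain two with different leaders. The edges of both their forks would lie on the
loop, and the stage would have ended before the last departure from $v$. The loop also
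contains at most $k$ aborted probes. Including the probes of the first and the last
departure, at most $k+3$ probes leave $v$.

A hearing has at most $k+1$ rounds of questions, and hence transmits at most $2(k+1)^2$ bits.
Each bit, and the final return, leaves a vertex at most once. The hearing stays in a component
of the stage's trace, and every vertex of such a component was left in the stage.
\end{proof}

\begin{lemma}\label{lem_stages}
In a play without fouls, every vertex is left in at most $k+1$ stages.
\end{lemma}

\begin{proof}
Suppose that a vertex is left at positions $t_0<t_1<\dots<t_{k+1}$ of the net play, by moves
from $k+2$ different stages. For $j\le k$, let $Z_j$ be the loop from $t_j$ to $t_{k+1}$. Let
$\mathcal{H}_j$ be the set of hearings held at positions in $(t_j,t_{k+1}]$, which is non-empty.
We construct contexts $\chi_j$ of length $j$ such that $Z_j$ is a $\chi_j$-loop and every hearing
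in $\mathcal{H}_j$ reaches $\chi_j$. The empty context serves as $\chi_0$.

Given $\chi_j$ with $j\le k$, every hearing in $\mathcal{H}_j$ asks for answers for $\chi_j$.
By (R4), each player gives the same set in all these hearings, and both sets contain $c(Z_j)$.
So all these hearings extend $\chi_j$ by the same set $X_{j+1}\supseteq c(Z_j)$, which defines
$\chi_{j+1}$.

If $j<k$, then every move of $Z_{j+1}$ lies in a stage that follows a hearing from
$\mathcal{H}_j$. The context of that stage has the prefix $\chi_{j+1}$. All vertices of the stage
up to the source of the move lie on $Z_j$, so their colors are in $X_{j+1}$. Hence $Z_{j+1}$ is
a $\chi_{j+1}$-loop, and the construction continues. For $j=k$, we obtain a context of length
$k+1$, which is impossible.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_rules}.\ref{rules2}]
By Lemmas~\ref{lem_one} and~\ref{lem_stages}, the number of departures from a vertex is at most
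\[
(k+1)\bigl((k+3)(r+k+1)+2(k+1)^2+1\bigr)\le(k+1)(k+3)(r+3k+2)\enspace,
\]
and $(k+1)(k+3)\le(k+2)^2$.
\end{proof}

It remains to remove the assumption that the referee knows a bound on the number of vertices.

\begin{proof}[Proof of Theorem~\ref{thm_main}]
Let $n_j=2^{2^j}$ for $j\ge0$. By Lemma~\ref{lem_wit}, both players have $(r_j,n_j)$-witnesses
for an explicit $r_j=O(m\,k^8\,8^j)$. The referee begins with the rules of Lemma~\ref{lem_rules}
for $(r_0,n_0)$. When the number of distinct vertices in the whole play first exceeds $n_j$, he
discards the current rules and starts those for $(r_{j+1},n_{j+1})$ at the current vertex. At the
first foul, he stops the play and names the opponent of the offender. If both players commit a
foul at once, he names either of them.

From $W_i$, Player~$i$ can restart her strategy whenever the rules are restarted, as the token is
still in $W_i$. So she never commits a foul. In an arena with $n\ge2$ vertices, only indices with
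$n_j\le n^2$ are used, i.e., with $2^j\le2\log_2n$. Hence, before the first foul, each vertex is
left at most
\[
\sum_{j\,:\,2^j\le2\log_2n}(k+2)^2(r_j+3k+2)=O(m\,k^{10}\log^3n)
\]
times. So every play is stopped within the stated bound, and Player~$i$ wins the finite-time game
from $W_i$.
\end{proof}

\section{Conclusion}
\label{sec_conc}

Winning a Muller game may require a lot of memory even when the win can be demonstrated quickly.
Up to a polynomial in $k$ and $\log n$, the number of repetitions is bounded by the memory
requirement of the simpler player, and this is optimal in the worst case. It is also bounded in
the same sense by the size of the Zielonka DAG. We have not tried to optimize the exponents.

Several questions remain. The first is whether the factor $\log^3n$ can be removed. Even for
Streett games, we do not know a polynomial bound on the number of repetitions that is independent
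of the arena. The second is whether hearings are necessary. The rules of Theorem~\ref{thm_stable}
and Corollary~\ref{cor_streett} ignore the owners of the vertices, and their verdicts are backed
by a circuit of the declared winner. The referee of Theorem~\ref{thm_main} uses the owners, and his
verdicts need not have such a backing. Finally, our lower bound concerns one family of conditions.
It would be interesting to read off the optimal number of repetitions for each condition from its
Zielonka tree, as~\cite{DJW97} does for memory.

\end{document}
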